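# DICTIONARY INFERENCE FROM UNMASKED FOURIER MAGNITUDES UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether an unknown sparsifying dictionary can be inferred from the photon counts of many signals, all measured with one fixed phaseless system. The coefficients are complex Bernoulli–Gaussian, with a known density in $(0,1)$, and the light level is known. We prove that the law of the oversampled, unmasked 1-D Fourier counts determines every spanning dictionary of non-parallel unit atoms, however overcomplete, up to trivial ambiguities. For an orthonormal basis under a small random perturbation, we also give an algorithm with polynomial time and sample complexity, even at inverse-polynomial light levels. Given one extra count of the total power, the algorithm extends to unknown compressive systems with only $d^\beta$ well-conditioned detectors in dimension $d$, for any fixed $\beta>0$. It then recovers the product of the sensing matrix and the basis, up to the symmetries of the data. The polynomials have high degree.

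***Index Terms*—** Dictionary Learning, Compressive Phase Retrieval, Poisson Noise, Identifiability, Smoothed Analysis

## 1. INTRODUCTION

A diffraction experiment records photon counts whose means are the squared Fourier magnitudes of a signal. In one dimension these magnitudes are highly ambiguous: a generic signal of length $d$ shares them with exponentially many others, however finely they are sampled [2]. Sparsity in a suitable dictionary can remove the ambiguity, but the dictionary must be known. It is usually learned from clean examples, which a phaseless, photon-limited instrument does not supply. The basic question is therefore whether the counts themselves determine the dictionary, and whether it can be computed from them.

Recovery guarantees for phase retrieval mostly take the signal model as given. Talegaonkar, Khirwadkar and Rajwade [1] adapt lifting and the 2-stage method of [3] to sparse signals under Poisson noise, and they name pure Fourier measurements and dictionary inference as open directions. [4] obtains minimax Poisson rates for known random sensing vectors. [5] proves uniqueness from the power spectrum for signals that are sparse in a known generic basis. Methods that learn the dictionary from phaseless data appear in [6] and, for Poisson noise, in [7]. The guarantee in [6] concerns stationary points rather than the true dictionary. [8] learns a common subspace, using a fresh Gaussian sensing matrix for each signal. When the signals themselves are observed, identifiability and efficient learning are well developed [9], [10], [11], [12]. We know of no counterpart of those results for unmasked Fourier magnitudes, even without noise.

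**Main Contributions:** For complex Bernoulli–Gaussian coefficients of any known density $\theta\in(0,1)$ and a known light level, we prove the following.

1. The law of the oversampled, unmasked Fourier counts determines *every* spanning dictionary of non-parallel unit atoms, up to order, phases and one global conjugate reversal. No incoherence, genericity or bound on the number of atoms is needed.
2. A randomly perturbed orthonormal basis can be learned from these counts in polynomial time. This includes the cases where half the coefficients are nonzero and where most exposures contain no photon.
3. With an extra count of the total power, the same algorithm learns the effective matrix of an uncalibrated compressive system from $d^\beta$ well-conditioned detectors. There may be far fewer detectors than nonzero coefficients.

## 2. PRELIMINARIES

### 2.1. Measurement model

A *dictionary* is a matrix $D=[f_1,\dots,f_p]\in\mathbb C^{d\times p}$ whose columns, the atoms, have unit norm and are pairwise non-parallel. Each exposure uses a fresh, unobserved signal $x=Dz$. The entries of $z$ are independent. Each is $0$ with probability $1-\theta$ and is $\mathcal{CN}(0,1)$ otherwise. For a fixed $A\in\mathbb C^{n\times d}$ and a light level $\lambda>0$, we observe conditionally independent counts

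$$y_i\sim\text{Poisson}\big(\lambda|(Bz)_i|^2\big),\qquad 1\le i\le n,\qquad B\triangleq AD. \tag{1}$$

A *power monitor* is one further conditionally independent count $y_0\sim\text{Poisson}(\lambda\|z\|^2)$. For orthonormal $D$ it measures the total power $\|x\|^2$.

The Fourier case is $A=F$, where

$$\hat x(\omega)=\sum_{j=0}^{d-1}x_je^{\mathrm i\omega(j-(d-1)/2)},\qquad (Fx)_i=n^{-1/2}\,\hat x(2\pi i/n).$$

The conjugate reversal $(Jx)_j=\bar x_{d-1-j}$ conjugates $\hat x$. Throughout, $\Pi$ denotes a permutation matrix whose nonzero entries may be any unit complex numbers. The dictionaries $D\Pi$ and $(JD)\Pi$ produce Fourier counts with the same law as $D$, and we call them *equivalent* to $D$.

When $A$ is unknown, the row phases of $B$ are also unobservable. We then use

$$\operatorname{dist}(\widehat B,B)=\min\|\widehat B-\Lambda B'\Pi\|_F,$$

where the minimum is over diagonal unitary $\Lambda$, over $\Pi$, and over $B'\in\{B,\bar B\}$.

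### 2.2. Intensities of 2-sparse signals

Let $B$ have $p\ge3$ columns $b_l$, each of norm at most 1. With entrywise operations, put

$$P_l=|b_l|^2,\quad v_{lm}=b_l\bar b_m,\quad c_{lm}=\tfrac12(P_l+P_m),\quad L_{lm}=\big[\tfrac12(P_l-P_m),\ \operatorname{Re}v_{lm},\ \operatorname{Im}v_{lm}\big].$$

For a unit vector $z$ supported on $\{l,m\}$,

$$|Bz|^2=c_{lm}+L_{lm}\xi,\qquad \xi=\big(|z_l|^2-|z_m|^2,\ 2\operatorname{Re}z_l\bar z_m,\ -2\operatorname{Im}z_l\bar z_m\big).$$

If $z$ is uniform among such vectors, then $\xi$ is uniform on the unit sphere $S^2$. These intensities therefore form an ellipsoid $\Sigma_{lm}\subset\mathbb R^n$ through $P_l$ and $P_m$.

For a real polynomial $h$ on $\mathbb R^n$, let $\|h\|$ be the Euclidean norm of its coefficients, and define

$$\mu_1(h)=\sum_l h(P_l),\qquad \mu_2(h)=\sum_{l<m}\mathbb E_\xi\,h(c_{lm}+L_{lm}\xi).$$

We call $B$ *$(s,\kappa)$-regular* if the following hold for all $i$ and all $l\ne m$.

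- **(R1)** Some polynomial $w_l$ of degree at most $s$, with $\|w_l\|\le\kappa$ and $w_l(P_l)=1$, vanishes on every $\Sigma_{qq'}$ with $l\notin\{q,q'\}$.
- **(R2)** The third singular value of $L_{lm}$ is at least $1/\kappa$.
- **(R3)** $|B_{il}|\ge1/\kappa$ and $|\operatorname{Im}(B_{1l}\bar B_{1m}\bar B_{2l}B_{2m})|\ge1/\kappa$.

### 2.3. Smoothed bases

Let $0<\sigma\le1$. A random unitary matrix is *$\sigma$-smooth* if it has a positive density with respect to Haar measure whose logarithm is $(1/\sigma)$-Lipschitz in Frobenius norm. Haar measure itself is one example. Another is the density proportional to $\exp(-\|U-D_0\|_F/\sigma)$, which concentrates within $O(d^2\sigma\log(d/\sigma))$ of an arbitrary orthonormal basis $D_0$.

For $\beta,\gamma\in(0,1]$, we call $A\in\mathbb C^{n\times d}$ *$(\beta,\gamma)$-admissible* if $\|A\|\le1$, every row has norm at least $\gamma$, and the first $\lceil d^\beta\rceil$ rows form a matrix with smallest singular value at least $\gamma$.

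## 3. DICTIONARY INFERENCE FROM POISSON CORRUPTED MEASUREMENTS

The algorithm never reconstructs an individual signal. It rests on two observations.

First, reweighting the signals by a function of their total power changes the density $\theta$, while moments of fixed order are polynomials in $\theta$. Extrapolating to $\theta=0$ gives $\mu_1$ and $\mu_2$ exactly, even if the data contain no 1-sparse or 2-sparse signal.

Second, $\Sigma_{lm}$ can be separated from the other ellipsoids by matching Taylor coefficients first at $P_l$ and then at $P_m$. This reduces the recovery of relative phases to least squares.

Let $\mathcal T_a^kh$ be the vector of Taylor coefficients of $h$ at $a$ of orders at most $k$. Put

$$k_1=2+5s,\qquad k_2=k_1+(2k_1+1)s,\qquad r=2k_2.$$

---

**Algorithm 1:** Inference of $B$, with parameters $s$ and $\eta$

**1** *Moment stage:* Estimate $\mu_1$ and $\mu_2$ on all monomials of degree at most $r$ (Lemma 3).

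**2** *Magnitude stage:* Estimate $P_1,\dots,P_p$ from $\mu_1$ by simultaneous diagonalization (Lemma 4).

**3** *Interference stage:* For each $l\ne m$, let $g_Q(u)=(u-c_{lm})^TQ(u-c_{lm})-1$. Using the estimates above, solve

$$\min_{Q,h_1,h_2}\ \|Q\|_F^2+\eta\big(\|h_1\|^2+\|h_2\|^2\big)+\eta^{-1}\mathcal R, \tag{2}$$

$$\mathcal R=\mu_2(h_2^2)+\big\|\mathcal T^4_{P_l}(h_1-g_Q)\big\|^2+\big\|\mathcal T^{2k_1}_{P_m}(h_2-h_1)\big\|^2,$$

over real symmetric $Q$ and polynomials $h_j$ of degree at most $k_j$. Estimate $L_{lm}L_{lm}^T$ by inverting $Q$ on its three leading eigenvectors.

**4** *Phase stage:* Solve equations (8) for the entries of $B$.

---

Several ingredients have precedents. Damping by $e^{-t\|x\|^2}$ is used in [13] to preserve independence in heavy-tailed independent component analysis. Stage 2 is Jennrich's algorithm, whose stability and smoothed analysis are studied in [12], [16]. Vanishing polynomials are used to separate subspaces in [17]. Stage 4 parallels the reconstruction of an interferometer from known inputs in [18]. Our uniqueness proof uses the classical facts that triple intensity correlations and principal minors carry phase information [14], [15].

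### 3.1. Uniqueness and performance bounds

**Theorem 1:** *Uniqueness for every spanning dictionary*

Let $A=F$ with $n\ge2d-1$, and fix $\theta\in(0,1)$ and $\lambda>0$. Let $D,D'\in\mathbb C^{d\times p}$ be dictionaries, with $D$ of rank $d$. If the counts (1) have the same law under $D$ and $D'$, then $D'$ is equivalent to $D$.

**Theorem 2:** *Bounds for Algorithm 1*

For every $s$ there is a constant $C$ with the following property. Let $B$ be $(s,\kappa)$-regular, let a power monitor be available, and let $s,\kappa,\theta,\lambda$ be known. For $\varepsilon,\delta\in(0,1)$ put

$$N=\max\Big\{n,\ p,\ \kappa,\ \frac1\lambda,\ \frac1{\theta(1-\theta)},\ \frac1\varepsilon,\ \frac1\delta\Big\}.$$

Using at most $N^C$ exposures and $N^C$ arithmetic operations, Algorithm 1 returns $\widehat B$ with $\operatorname{dist}(\widehat B,B)\le\varepsilon$, with probability at least $1-\delta$.

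The same holds if $\mathcal{CN}(0,1)$ is replaced by any known sub-Gaussian law on $\mathbb C$ whose density is continuous and positive at $0$. In that case $C$ also depends on this law and on $\theta$.

**Theorem 3:** *Regularity of smoothed bases*

For every $\beta\in(0,1]$ there are constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, let $A$ be $(\beta,\gamma)$-admissible, and let $D$ be a $\sigma$-smooth $d\times d$ unitary matrix. With probability at least $1-\delta$, the matrix $AD$ is $(s,\kappa)$-regular for

$$s=3\lceil3/\beta\rceil,\qquad \kappa=\Big(\frac{nd}{\gamma\sigma\delta}\Big)^C.$$

The proofs are in the supplemental material after the references.

## 4. CONSEQUENCES FOR 1-D SPARSE SIGNALS

In this section $d$ exceeds a constant depending only on $\beta$, and $\theta,\lambda,\beta,\gamma,\sigma$ are known. "Polynomial" means polynomial in $n$, $d$ and the reciprocals of $\lambda,\theta(1-\theta),\gamma,\sigma,\varepsilon,\delta$, with degree depending only on $\beta$. Probabilities are over the basis, the data and the algorithm.

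### 4.1. Compressive measurements

Theorems 2 and 3 combine to give the following.

**Corollary 1:** Let $A$ be an unknown $(\beta,\gamma)$-admissible matrix and $D$ an unknown $\sigma$-smooth orthonormal basis. With a power monitor, polynomially many exposures and operations give $\operatorname{dist}(\widehat B,AD)\le\varepsilon$ with probability at least $1-\delta$.

Any $\lceil d^\beta\rceil$ rows of the unitary DFT are admissible with $\gamma=1$.

No perturbation of the basis is needed if $A$ is drawn once from a law invariant under right multiplication by unitaries. An example is the constrained sensing vectors of [1], [3] with a complex Gaussian $\Psi$, suitably scaled. For every fixed orthonormal $D$, the product $AD$ then has the law of $AU$ with an independent Haar matrix $U$. The failure probability increases by at most the probability that $A$ is not admissible.

### 4.2. Pure Fourier measurements

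A complete diffraction pattern supplies its own monitor and also fixes the row phases.

**Corollary 2:** Let $A=F$ with $n=2d$, and let $D$ be a $\sigma$-smooth orthonormal basis. From the counts (1) alone, polynomially many exposures and operations give a matrix within Frobenius distance $\varepsilon$ of a basis equivalent to $D$, with probability at least $1-\delta$.

*Proof.* Keep each photon independently with probability $1/2$, and let $y_0$ count the discarded ones. Since $\|FDz\|=\|z\|$, Poisson thinning gives model (1) with a monitor, at light level $\lambda/2$.

The even rows of $F$ form $2^{-1/2}$ times a unitary matrix. So $F$ is $(1,2^{-1/2})$-admissible when these rows are listed first. Apply Corollary 1 with accuracy $\varepsilon'$ and restore the row order. Since $\overline{FD}=F(JD)$, we get $\|\widehat B-\Lambda FD''\|_F\le\varepsilon'$ for some $D''$ equivalent to $D$.

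Hence $\widehat B\widehat B^*$ is within $3\varepsilon'$ of $\Lambda FF^*\Lambda^*$, and

$$(FF^*)_{i,i+1}=\frac1{2d\sin(\pi/2d)}\ge\frac1\pi .$$

The superdiagonal thus gives each $\Lambda_{ii}\bar\Lambda_{i+1,i+1}$ within $O(\varepsilon')$. Multiplying these gives a diagonal unitary $\widehat\Lambda$ that is entrywise within $O(d\varepsilon')$ of $\Lambda$, up to a common phase. Then $F^*\widehat\Lambda^*\widehat B$ is within $O(d^{3/2}\varepsilon')$ of $D''$, up to that phase. Take $\varepsilon'$ to be a small multiple of $\varepsilon d^{-3/2}$. ∎

**Observations and Comments** Theorem 1 fails at $\theta=1$, where all orthonormal bases give the same law. It also fails without the rank condition, since atoms with a short common support can be translated together.

Theorem 1 extends to $d_1\times d_2$ images sampled on a Fourier grid of size at least $(2d_1-1)\times(2d_2-1)$. On the line $(\omega,d_1\omega)$, the power spectrum of an image is the 1-D power spectrum of the flattened image, and the proof uses only the moments of that function.

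## 5. DISCUSSION AND FUTURE WORK

Under the Bernoulli–Gaussian model, the exponential ambiguity of 1-D phase retrieval does not carry over to the dictionary. Only the trivial ambiguities remain, and a smoothed orthonormal basis can be found in polynomial time.

The algorithmic result is a statement about complexity. Our choices give moments of order $r=1804$ already for $\beta=1$, so Algorithm 1 is not practical as written, and we report no experiments. Finding the lowest order that suffices is a natural next step.

For non-orthogonal dictionaries and compressive systems, we do not know how to remove the monitor while keeping polynomial time. The unperturbed pixel basis is covered by Theorem 1, but it is not regular under Fourier measurements because all its $P_l$ coincide. Real coefficients and a fixed number of nonzero coefficients are outside our model. Finally, recovering an individual signal once the dictionary is known remains a separate problem, the one studied in [1].

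## 6. REFERENCES

[1] C. Talegaonkar, P. Khirwadkar, and A. Rajwade, "Compressive phase retrieval under Poisson noise," in *IEEE ICIP*, 2019.

[2] T. Bendory, R. Beinert, and Y. Eldar, "Fourier phase retrieval: Uniqueness and algorithms," arXiv:1705.09590, 2017.

[3] S. Bahmani and J. Romberg, "Efficient compressive phase retrieval with constrained sensing vectors," in *NIPS*, 2015.

[4] G. Huang, S. Li, and D. Needell, "Stable phase retrieval: Optimal rates in Poisson and heavy-tailed models," arXiv:2510.00551, 2025.

[5] D. Edidin and A. Suresh, "The generic crystallographic phase retrieval problem," arXiv:2307.06835, 2023.

[6] A. Tillmann, Y. Eldar, and J. Mairal, "DOLPHIn – Dictionary learning for phase retrieval," arXiv:1602.02263, 2016.

[7] H. Chang and S. Marchesini, "Denoising Poisson phaseless measurements via orthogonal dictionary learning," arXiv:1612.08656, 2016.

[8] N. Vaswani, S. Nayer, and Y. Eldar, "Low rank phase retrieval," arXiv:1608.04141, 2016.

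[9] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, vol. 36, 1994.

[10] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *COLT*, 2012.

[11] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *STOC*, 2014.

[13] J. Anderson, N. Goyal, A. Nandi, and L. Rademacher, "Heavy-tailed independent component analysis," in *FOCS*, 2015.

[14] H. Gamo, "Triple correlator of photoelectric fluctuations as a spectroscopic tool," *J. Appl. Phys.*, vol. 34, 1963.

[15] R. Loewy, "Principal minors and diagonal similarity of matrices," *Linear Algebra Appl.*, vol. 78, 1986.

[16] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," in *STOC*, 2014.

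[17] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, 2005.

[18] A. Laing and J. O'Brien, "Super-stable tomography of any linear optical device," arXiv:1208.2868, 2012.

[19] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izvestija*, vol. 7, 1973.

[20] C. Davis and W. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

# SUPPLEMENTAL MATERIAL

## A. PROOF OF THEOREM 1

### A.1. Notation

Associate with each Hermitian $d\times d$ matrix $K$ a kernel $K(\omega,\nu)$, by extending $ff^*\mapsto\hat f(\omega)\overline{\hat f(\nu)}$ linearly. The kernel determines the matrix. The matrix $K^\sharp=JKJ$ has the complex conjugate kernel.

For nonzero positive semi-definite matrices, write $K\sim K'$ if

$$\det[K(\omega_a,\omega_b)]_{a,b}=\det[K'(\omega_a,\omega_b)]_{a,b}$$

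for every finite list of frequencies. Note that $K\sim K^\sharp$.

Identify $x\in\mathbb C^d$ with the polynomial $\sum_jx_j\zeta^j$, which is said to vanish at $\infty$ if $x_{d-1}=0$. For $\rho$ in the Riemann sphere, put $\rho^*=1/\bar\rho$. Let $k_\rho\ne0$ be the vector orthogonal to all polynomials that vanish at $\rho$, which is unique up to scale. Then $Jk_\rho$ is parallel to $k_{\rho^*}$. By the Vandermonde determinant, the vectors $k_\rho$ at any $d$ distinct points are linearly independent.

We repeatedly use the following dichotomy.

**(D)** If two real-analytic functions $\tau,\tau':\mathbb R^2\to\mathbb C$ have the same modulus and the same real part, then $\tau'\equiv\tau$ or $\tau'\equiv\bar\tau$.

Indeed, $(\tau'-\tau)(\tau'-\bar\tau)\equiv0$, so one of the two analytic factors vanishes identically.

Put $R_l=f_lf_l^*$ and $K_S=\sum_{l\in S}R_l$. Define $R'_l$ and $K'_S$ from $D'$ in the same way.

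### A.2. What the counts determine

**Lemma 1:** Under the hypotheses of Theorem 1, there is a bijection $S\mapsto S'$ of the nonempty subsets of $[p]$ with $|S'|=|S|$ and $K'_{S'}\sim K_S$.

*Proof.* The factorial moments of $y$ determine the moments of $|Fx|^2$. The function $|\hat x|^2$ is a trigonometric polynomial of degree less than $d$, so it is a linear function of its $n\ge2d-1$ samples. Hence, for any $\omega_1,\dots,\omega_M$ and all small $u$, the law of $y$ determines

$$\mathbb E\exp\Big(\sum_au_a|\hat x(\omega_a)|^2\Big)=\sum_{S\subseteq[p]}\frac{\theta^{|S|}(1-\theta)^{p-|S|}}{q_S(u)}, \tag{3}$$

where $q_S(u)=\det\big(I-\operatorname{diag}(u)[K_S(\omega_a,\omega_b)]\big)$. Up to sign, the coefficients of $q_S$ are the principal minors.

Consider the finitely many kernels $K_S$ and $K'_S$ with $S\neq\emptyset$. Choose the frequencies so that none of these kernels vanishes at any $(\omega_a,\omega_b)$, and so that inequivalent kernels give different polynomials. For large $M$ this is possible, because each requirement excludes only the zero set of a nonzero analytic function.

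Each of these polynomials is irreducible. It has degree one in every variable, so a proper factorization would split the variables into two nonempty groups. For $a$ and $b$ in different groups, the coefficient of $u_au_b$ would be the product of the coefficients of $u_a$ and $u_b$. This forces $K_S(\omega_a,\omega_b)=0$, which we excluded.

The constant $1$ and the reciprocals of distinct irreducible polynomials with constant term $1$ are linearly independent, as one sees by clearing denominators. So each $\sim$-class has the same total weight in (3) for both dictionaries.

Equivalent kernels have the same diagonal and hence the same trace, and $\operatorname{Tr}K_S=\operatorname{Tr}K'_S=|S|$. All sets in one class therefore have the same size and the same positive weight. The two dictionaries thus have equally many sets in each class. ∎

We say that a rational function $\phi$, of modulus one on the unit circle, *carries* $K$ to $K'$ if

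$$K'(\omega,\nu)=\phi(e^{\mathrm i\omega})\,K(\omega,\nu)\,\overline{\phi(e^{\mathrm i\nu})}.$$

**Lemma 2:**

(a) If $K\sim K'$, then the two kernels have the same modulus, and some $\phi$ carries $K$ to $K'$ or to $K'^\sharp$.

(b) If $\phi$ carries $K$ to $K'\ne K$, then there is a point $\rho$ such that all vectors in the range of $K$ vanish at $\rho$ and all vectors in the range of $K'$ vanish at $\rho^*$. In particular, $K$ is singular.

*Proof.* (a) Minors of orders 1 and 2 give the diagonal and the modulus. Fix $\omega_0$ with $K(\omega_0,\omega_0)>0$. Minors of order 3 then give the real part of

$$\tau(\omega,\nu)=K(\omega,\nu)K(\nu,\omega_0)K(\omega_0,\omega).$$

By (D), after replacing $K'$ by $K'^\sharp$ if necessary, the two kernels have the same $\tau$. Then $\phi(e^{\mathrm i\omega})=K'(\omega,\omega_0)/K(\omega,\omega_0)$ carries $K$ to $K'$.

(b) The functions $K(\cdot,\nu)$ span the Fourier transforms of the range of $K$. Hence $\operatorname{range}K'=\phi\cdot\operatorname{range}K$, and both ranges consist of polynomials of degree less than $d$. Since $K'\neq K$, the function $\phi$ is not constant, so it has a pole $\rho$ in the Riemann sphere. By reflection in the circle it has a zero at $\rho^*$. Both claims follow. ∎

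### A.3. Each atom is determined up to $J$

The case $p=1$ is trivial, so let $p\ge2$. The matrix $K=DD^*$ is invertible. Apply Lemmas 1 and 2 to $S=[p]$. After replacing $D'$ by $JD'$ if necessary, we have $D'D'^*=K$.

Next apply Lemma 1 to sets of size $p-1$. After relabelling, $K-R_l\sim K-R'_l$ for all $l$. The diagonals give $|\hat f_l|=|\hat f'_l|$, so the kernels $R_l$ and $R_l'$ have the same modulus. Expanding the pointwise identity $|K-R_l|^2=|K-R'_l|^2$ shows that the pointwise products $\bar KR_l$ and $\bar KR'_l$ have the same real part. By (D),

$$R'_l=R_l\qquad\text{or}\qquad \bar KR'_l=K\bar R_l\ \text{ pointwise}.$$

If the first case holds for every $l$, we are done. Otherwise, for some $l$, the function $\phi=f'_l/Jf_l$ carries $K^\sharp$ to $K$. Lemma 2(b) then gives $K^\sharp=K$. We may therefore assume

$$K=K^\sharp,\qquad R'_l\in\{R_l,R_l^\sharp\}\quad\text{for every }l.$$

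### A.4. The reversal is global

Let $\mathcal C$ be the set of $l$ for which $R_l^\sharp\in\{R_1,\dots,R_p\}$. The matrices $R'_l$ are distinct, so after relabelling $R'_l=R_l$ on $\mathcal C$. Split the remaining indices into $\mathcal E$, where $R'_l=R_l^\sharp$, and $\mathcal F$, where $R'_l=R_l$.

If $\mathcal E$ or $\mathcal F$ is empty, then $D'$ is equivalent to $D$. Suppose that both are nonempty. We derive a contradiction.

The matrix $K_{\mathcal C}$ is $\sharp$-invariant by definition. So is $K_{\mathcal E}$, because $D'D'^*=DD^*$. So is $K_{\mathcal F}$, because $K=K^\sharp$. All three therefore commute with $J$ and have $J$-invariant ranges. In particular $|\mathcal E|,|\mathcal F|\ge2$.

*Step 1: Matching pairs.* Apply Lemma 1 to the complements of pairs. Pairs inside $\mathcal C\cup\mathcal F$ contribute the same classes for both dictionaries. So do the pairs inside $\mathcal C\cup\mathcal E$ that meet $\mathcal E$, since $\sharp$ preserves classes and permutes the $R_l$ with $l\in\mathcal C$. The pairs in $\mathcal E\times\mathcal F$ must therefore match among themselves.

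By Lemma 2(a), for each $(l,m)\in\mathcal E\times\mathcal F$ there are $(l',m')\in\mathcal E\times\mathcal F$ and a function $\phi$ that carries $K-R_l-R_m$ to

$$K-R_{l'}^\sharp-R_{m'}\qquad\text{or}\qquad K-R_{l'}-R_{m'}^\sharp. \tag{4}$$

*Step 2: Exposed atoms.* Call $l$ *exposed* if all atoms of $D$ other than $f_l$ vanish at some point $\rho_l$. Since $D$ spans, $f_l$ does not vanish there. So an exposed atom is not in the span of the others, and $Kk_{\rho_l}$ is a nonzero multiple of $f_l$.

We claim that $\mathcal E$ contains an unexposed index. Otherwise the space

$$\operatorname{span}\{k_{\rho_l}:l\in\mathcal E\}=K^{-1}\operatorname{range}K_{\mathcal E}$$

is $J$-invariant. It is a proper subspace, being orthogonal to the atoms in $\mathcal F$. By the Vandermonde property it contains $k_\rho$ for no other point $\rho$. Hence each $\rho_l^*$ equals some $\rho_{l'}$, and $Jf_l$ is parallel to $f_{l'}$. This contradicts $l\notin\mathcal C$. The same argument applies to $\mathcal F$.

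*Step 3: An extremal pair.* By (D), the matrix $R_l+R_l^\sharp$ determines the set $\{R_l,R_l^\sharp\}$. These matrices are therefore distinct for $l\in\mathcal E\cup\mathcal F$. Choose a real linear functional $\chi$ on Hermitian matrices with $\chi(R)=\chi(R^\sharp)$ that takes distinct values on these $R_l$.

Let $l$ and $m$ maximize $\chi(R_l)$ and $\chi(R_m)$ among the unexposed indices of $\mathcal E$ and $\mathcal F$, respectively. The remaining argument uses only properties that are symmetric in $\mathcal E$ and $\mathcal F$, so we may assume the first alternative in (4). That matrix equals

$$K_{\mathcal C}+K^\sharp_{\mathcal E\setminus\{l'\}}+K_{\mathcal F\setminus\{m'\}}.$$

Suppose it differs from $K-R_l-R_m$. By Lemma 2(b), all atoms except possibly $f_l$ and $f_m$ vanish at some $\rho$, and all atoms in $\mathcal F\setminus\{m'\}$ vanish at $\rho^*$. Since $l$ is unexposed, $f_m$ does not vanish at $\rho$. Thus $K_{\mathcal F}k_\rho$ is a nonzero multiple of $f_m$, while $K_{\mathcal F}k_{\rho^*}$ is a multiple of $f_{m'}$. As $K_{\mathcal F}$ commutes with $J$, the vector $Jf_m$ is parallel to $f_{m'}$. This contradicts $m\notin\mathcal C$.

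Therefore

$$R_l+R_m=R_{l'}^\sharp+R_{m'}. \tag{5}$$

Here $m'\ne m$, since otherwise $l'\in\mathcal C$. By (5), both $f_{m'}$ and $Jf_{l'}$ lie in the plane spanned by $f_l$ and $f_m$. So $m'$ is unexposed.

This plane is also spanned by $f_m$ and $f_{m'}$, so it lies in the $J$-invariant range of $K_{\mathcal F}$. That range then contains $f_{l'}$, and $l'$ is unexposed too.

By the choice of $l$ and $m$, we have $\chi(R_{l'})\le\chi(R_l)$ and $\chi(R_{m'})<\chi(R_m)$. Applying $\chi$ to (5) gives a contradiction. ∎

## B. PROOF OF THEOREM 2

Here $C$ denotes constants that depend only on $s$ and may change between occurrences. All polynomials have degree bounded in terms of $s$. Products and bounded affine substitutions therefore cost at most a factor $N^C$ in norm. We take $\eta=N^{-C'}$, with $C'$ sufficiently large and chosen last.

### B.1. Moment stage

**Lemma 3:** From $N^C\eta^{-6}$ exposures one can compute linear functionals $\hat\mu_1,\hat\mu_2$ such that, with probability at least $1-\delta/2$,

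$$|\hat\mu_j(h)-\mu_j(h)|\le\eta^3\|h\|\qquad(j=1,2,\ \deg h\le r).$$

*Proof.* Put $E=\|z\|^2$ and $H(z)=E^rh(|Bz|^2/E)$. This is a polynomial, homogeneous of degree $r$ in each of $z$ and $\bar z$.

Write $\mathbb E_{\theta'}$ for expectation at density $\theta'$. A monomial of $H$ with nonzero mean involves at most $r$ coordinates, so $\mathbb E_{\theta'}H$ is a polynomial of degree at most $r$ in $\theta'$. Given a support of size $j\ge1$, the variable $E$ has the Gamma$(j)$ law and is independent of $z/\|z\|$. Hence

$$\mathbb E_{\theta'}H=\theta'(1-\theta')^{p-1}\,r!\,\mu_1(h)+\theta'^2(1-\theta')^{p-2}(r+1)!\,\mu_2(h)+O(\theta'^3).$$

Now let $Z(t)=1-\theta+\theta/(1+t)$, and reweight the law of $z$ by $e^{-tE}Z(t)^{-p}$. The coordinates remain independent and Bernoulli–Gaussian. The density becomes $\theta'=\theta/(1+(1-\theta)t)$, and the nonzero entries have variance $1/(1+t)$. So for $\theta'$ near $\theta$,

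$$\mathbb E_{\theta'}H=\mathbb E_\theta\big[(1+t)^rZ(t)^{-p}e^{-tE}H\big],\qquad t=\frac{\theta-\theta'}{(1-\theta)\theta'}.$$

The left side equals its Taylor polynomial of order $r$ at $\theta'=\theta$. We may differentiate the right side under the expectation, and so replace the weight by its own Taylor polynomial $\psi(\theta',E)$ of order $r$. This polynomial has degree at most $r$ in each variable and coefficients at most $N^C$.

Let $\psi_j(E)$ be the coefficient of $\theta'^j$ in $\psi$. Comparing coefficients gives

$$\begin{aligned}\mathbb E_\theta[\psi_1(E)H]&=r!\,\mu_1(h),\\ \mathbb E_\theta[\psi_2(E)H]&=(r+1)!\,\mu_2(h)-(p-1)\,r!\,\mu_1(h).\end{aligned} \tag{6}$$

For a monomial $h$, the left sides are known combinations of the means of $E^{\alpha_0}\prod_{i\ge1}|(Bz)_i|^{2\alpha_i}$ with $|\alpha|\le2r$. Each such mean has the unbiased estimator

$$\lambda^{-|\alpha|}\prod_{i=0}^n y_i(y_i-1)\cdots(y_i-\alpha_i+1).$$

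The falling factorial of order $a$ of a Poisson$(\mu)$ variable has second moment $\sum_{j\le a}\binom aj^2j!\,\mu^{2a-j}$. Since $|(Bz)_i|^2\le pE$, the estimator has second moment at most $N^C$. Average over the exposures, and apply Chebyshev's inequality with a union bound over the $N^C$ monomials. ∎

### B.2. Magnitude stage

**Lemma 4:** Given $\hat\mu_1$ as in Lemma 3, one can compute all the $P_l$, in some order, with error at most $N^C\eta^3$ and with probability at least $1-\delta/2$.

*Proof.* Let $\mathbf m(u)$ be the vector of monomials of degree at most $s$, and let $V=[\mathbf m(P_1),\dots,\mathbf m(P_p)]$. Then

$$M_0=\mu_1(\mathbf m\mathbf m^T)=VV^T,\qquad M_i=\mu_1(u_i\mathbf m\mathbf m^T)=V\operatorname{diag}\big((P_l)_i\big)_l\,V^T.$$

Since $p\ge3$, (R1) gives $w_l(P_q)=0$ for $q\ne l$. So $V$ has a left inverse of norm at most $\kappa\sqrt p$. Let $W$ be the inverse square root of $M_0$ on its $p$ leading eigenvectors, extended by zero. The columns $o_l$ of $WV$ are orthonormal.

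Draw a standard Gaussian vector $t\in\mathbb R^n$. Then

$$W\Big(\sum_it_iM_i\Big)W=\sum_l\langle t,P_l\rangle\,o_lo_l^T,\qquad (P_l)_i=o_l^TWM_iWo_l .$$

Conditions (R2) and (R3) give $\|P_l-P_m\|\ge2/\kappa$ and $\|P_l\|\ge\kappa^{-2}$. So, with probability at least $1-\delta/2$, the numbers $\langle t,P_l\rangle$ are at least $N^{-C}$ from each other and from $0$. The two formulas then recover the $o_l$, up to sign, and the $P_l$.

All matrices here have size and norm at most $N^C$, and all eigenvalue gaps used are at least $N^{-C}$. By Weyl's inequality and the Davis–Kahan theorem [20], using $\hat\mu_1$ in place of $\mu_1$ changes the result by at most $N^C\eta^3$. ∎

Regularity does not depend on the order of the columns, so we adopt the order found here.

### B.3. Interference stage

**Lemma 5:** Given the estimates of Lemmas 3 and 4, stage 3 returns each $L_{lm}L_{lm}^T$ with error at most $N^C\eta^{1/4}$.

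*Proof.* Write $L=L_{lm}$, $c=c_{lm}$ and $\|h\|_\Sigma^2=\mathbb E_\xi\,h(c+L\xi)^2$. We first analyze (2) with exact inputs.

*Step 1: A point with zero residual.* Let $Q^\star=L(L^TL)^{-2}L^T$ be the pseudo-inverse of $LL^T$. Then $L^TQ^\star L=I$, so $g_{Q^\star}$ vanishes on $\Sigma_{lm}$. Put

$$h_1^\star=g_{Q^\star}\big(1-(1-w_l)^5\big),\qquad h_2^\star=h_1^\star\big(1-(1-w_m)^{2k_1+1}\big).$$

These have the permitted degrees and norms at most $N^C$. Both Taylor terms of $\mathcal R$ vanish, because $w_l(P_l)=w_m(P_m)=1$. Also $h_2^\star$ is a multiple of $g_{Q^\star}w_lw_m$, so it vanishes on every ellipsoid.

Thus $\mathcal R=0$ at this point. The minimizer $(Q,h_1,h_2)$ of (2) therefore satisfies

$$\|Q\|_F^2\le\|Q^\star\|_F^2+N^C\eta,\qquad \mathcal R\le N^C\eta,\qquad \|h_j\|\le N^C\eta^{-1/2}.$$

*Step 2: Taylor coefficients control the whole ellipsoid.* Let $\deg h\le k\le r$, $\deg h'\le r$ and $a\in\{P_l,P_m\}$. We claim that

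$$\|h\|_\Sigma\le N^C\big(\|h'\|_\Sigma+\|\mathcal T_a^{2k}(h'-h)\|\big). \tag{7}$$

Use a stereographic coordinate $\zeta\in\mathbb R^2$ on $S^2$, centered at the preimage $(\pm1,0,0)$ of $a$. The function $(1+|\zeta|^2)^k\,h(c+L\xi(\zeta))$ is a polynomial of degree at most $2k$. So $h(c+L\xi)$ is determined by its jet of order $2k$ at $\zeta=0$.

Polynomials of bounded degree restricted to $S^2$ form a fixed finite-dimensional space. Hence $\|h\|_\Sigma$ is at most $C$ times the norm of this jet, and the corresponding jet of $h'$ has norm at most $C\|h'\|_\Sigma$. By the chain rule, the jet of $h'-h$ has norm at most $N^C\|\mathcal T_a^{2k}(h'-h)\|$. This proves (7).

*Step 3: The minimizer is close to $Q^\star$.* We have $\|h_2\|_\Sigma^2\le\mu_2(h_2^2)\le\mathcal R$. Apply (7) to $(h_1,h_2)$ at $P_m$ and then to $(g_Q,h_1)$ at $P_l$. This gives $\|g_Q\|_\Sigma\le N^C\sqrt\eta$.

On $S^2$ we have $g_Q(c+L\xi)=\xi^T(L^TQL-I)\xi$, so $\|L^TQL-I\|_F\le N^C\sqrt\eta$. By (R2),

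$$|\langle Q-Q^\star,Q^\star\rangle|=\big|\operatorname{Tr}\big((L^TQL-I)(L^TL)^{-2}\big)\big|\le N^C\sqrt\eta .$$

It follows that

$$\|Q-Q^\star\|_F^2=\|Q\|_F^2-\|Q^\star\|_F^2-2\langle Q-Q^\star,Q^\star\rangle\le N^C\sqrt\eta .$$

*Step 4: Estimated inputs.* The exact objective is a quadratic function with Hessian at least $2\eta I$. Estimated inputs change its coefficients by at most $N^C\eta^2$. The objective therefore remains strongly convex, and its minimizer moves by at most $N^C\eta^{-1}\eta^2\eta^{-1/2}=N^C\sqrt\eta$.

Finally, $\|L\|^2\le2$, so the three nonzero eigenvalues of $Q^\star$ are at least $1/2$. Inversion on the leading eigenvectors is therefore stable, and the lemma follows. ∎

### B.4. Phase stage

Lemmas 4 and 5 give estimates of

$$G^{lm}=L_{lm}L_{lm}^T-\tfrac14(P_l-P_m)(P_l-P_m)^T=\operatorname{Re}(v_{lm}v_{lm}^*).$$

Row phases, column phases and conjugation of $B$ change neither $P_l$ nor $G^{lm}$. We may therefore assume that $B=X+\mathrm iY$ has a positive first row and first column, and that $Y_{22}>0$. The first row and column are then square roots of entries of the $P_l$. Direct expansion gives

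$$\begin{aligned}G^{l1}_{i1}&=X_{i1}X_{11}X_{1l}\,X_{il}&&(l\ge2),\\ G^{l2}_{21}&=X_{1l}X_{12}\,(X_{2l}X_{22}+Y_{2l}Y_{22})&&(l\ge3),\\ G^{l1}_{i2}&=X_{i1}X_{21}\,(X_{il}X_{2l}+Y_{il}Y_{2l})&&(l\ge2).\end{aligned} \tag{8}$$

The first line gives $X$, and then $Y_{22}=((P_2)_2-X_{22}^2)^{1/2}$. The second line gives the other $Y_{2l}$. The third gives all remaining $Y_{il}$.

By (R3), the numbers $X_{i1}$, $X_{1l}$ and $|Y_{2l}|$ for $l\ge2$ lie in $[1/\kappa,1]$. So every division and square root amplifies errors by at most $N^C$. The final error is at most $N^C\eta^{1/4}$, which is below $\varepsilon$ for large $C'$.

The algorithm consists of averages, linear systems and symmetric eigenproblems of polynomial size, solved to inverse-polynomial accuracy. This proves Theorem 2 for Gaussian amplitudes.

### B.5. Other amplitude laws

Only identity (6) needs a new proof. Let the nonzero entries have the law of a variable $g$ with density $\varrho$. Put

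$$m_{ab}(t)=\mathbb E\big[g^a\bar g^be^{-t|g|^2}\big],\qquad Z(t)=1-\theta+\theta\,m_{00}(t).$$

The *type* $\tau$ of a monomial $z^\alpha\bar z^{\alpha'}$ with $|\alpha|=|\alpha'|=r$ is the multiset of its nonzero pairs $(\alpha_l,\alpha'_l)$. Let $|\tau|$ be the number of these pairs. Let $c_\tau$ be the mean of the monomial under independent $\mathcal{CN}(0,1)$ entries. Then

$$Z(t)^{-p}\,\mathbb E\big[e^{-tE}z^\alpha\bar z^{\alpha'}\big]=\prod_{(a,b)\in\tau}\frac{\theta\,m_{ab}(t)}{Z(t)}\triangleq\Phi_\tau(t).$$

The vector $\Phi(t)$, indexed by all types, does not depend on $p$. It is analytic on a neighborhood of $[0,\infty)$. So the complex span $\mathcal V$ of its values is spanned by finitely many of its derivatives at $0$.

Rescaling $g$ by $\sqrt t$ shows that, as $t\to\infty$,

$$t^{1+(a+b)/2}\,m_{ab}(t)\to\pi\varrho(0)\,a!\,\mathbf 1_{a=b}.$$

Hence $t^{r+|\tau|}\Phi_\tau(t)\to c_0^{|\tau|}c_\tau$, where $c_0=\pi\varrho(0)\theta/(1-\theta)>0$.

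The limit of $t^{r+1}\Phi(t)$ shows that $\mathcal V$ contains $(c_\tau\mathbf 1_{|\tau|=1})_\tau$. This is a nonzero multiple of a coordinate vector, because only one type has $|\tau|=1$. Subtract that coordinate from $t^{r+2}\Phi(t)$ and take the limit again. This shows that $\mathcal V$ also contains $(c_\tau\mathbf 1_{|\tau|=2})_\tau$.

In the Gaussian model a monomial has mean $c_\tau\theta'^{|\tau|}$. Applied to $H$, these two vectors therefore give the two right sides of (6). Write each vector as a combination of the derivatives $\Phi^{(j)}(0)$. The same combinations of $\partial_t^j\big(Z(t)^{-p}e^{-tE}\big)|_{t=0}$ are polynomials $\psi_1(E),\psi_2(E)$ satisfying (6). Since $H$ is real, we may take their real parts.

Their degrees are at most $C$ and their coefficients at most $N^C$, where $C$ now depends on $s$, $\theta$ and $\varrho$. The rest of the proof is unchanged. ∎

## C. PROOF OF THEOREM 3

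### C.1. Anti-concentration

We use the Remez inequality of [19]. If $\mathcal K\subset\mathbb R^M$ is a convex body, $\mathcal Z\subset\mathcal K$ has positive measure, and $q$ is a real polynomial of degree at most $k$, then

$$\sup_{\mathcal K}|q|\le\Big(\frac{4M\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal Z}\Big)^k\sup_{\mathcal Z}|q|. \tag{9}$$

**Lemma 6:** Let $U$ be a $\sigma$-smooth $m\times m$ unitary matrix with $m\ge3$, and let $U_1,U_2$ be any two of its columns. Let $\Psi(a,b)$ be a real polynomial of degree at most $t$ in the real and imaginary parts of $a,b\in\mathbb C^m$, homogeneous in each vector. Suppose that the maximum $\Psi_{\max}$ of $|\Psi|$ over orthonormal pairs is positive. Then, for an absolute constant $C_0$ and all $\epsilon>0$,

$$\mathbb P\big(|\Psi(U_1,U_2)|\le\epsilon\,\Psi_{\max}\big)\le C_0\,\frac m\sigma\,\epsilon^{1/(3t)}.$$

*Proof.* Permuting columns preserves smoothness, so we may take the first two. Independently of $U$, draw $(a,b)$ uniformly from the ball $\mathcal K$ of radius $c\sigma$ about $(e_1,e_2)$, where $c$ is a small absolute constant. Let $(a',b')$ be its Gram–Schmidt orthonormalization.

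A product of two unitary plane rotations gives a unitary $V$ with first columns $a',b'$ and $\|V-I\|_F\le\sigma$. For fixed $V$, the densities of $U$ and $UV$ differ by a factor of at most $e$. It therefore suffices to bound, for each fixed $U$, the probability that $|\Psi(Ua',Ub')|\le\epsilon\Psi_{\max}$.

Consider the polynomial

$$q(a,b)=\Psi\big(Ua,\ U(\|a\|^2b-aa^*b)\big),$$

of degree at most $3t$. By homogeneity, $|q|\le2^t|\Psi(Ua',Ub')|$ on $\mathcal K$. Also $|q|=\Psi_{\max}$ at some orthonormal pair, which is within distance 3 of the center of $\mathcal K$.

Apply (9) on the segment from the center to that pair. This gives $\sup_{\mathcal K}|q|\ge(c\sigma/12)^{3t}\Psi_{\max}$. Now apply (9) on $\mathcal K$, with $M=4m$ and $\mathcal Z=\{|q|\le2^t\epsilon\Psi_{\max}\}$. This gives the stated bound. ∎

In the rest of this section $N=nd/(\gamma\sigma\delta)$, the constants $C$ depend only on $\beta$, and $d$ is sufficiently large.

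### C.2. Conditions (R2) and (R3)

Let $A_3$ consist of the first three rows of $A$. Any $3\times2$ matrix $M$ with $\|M\|\le\gamma$ equals $A_3[a,b]$ for some orthonormal pair $(a,b)$. Indeed, $A_3^+M$ is a contraction, and it can be completed to an isometry by adding vectors from $\ker A_3$. Take

$$M=\frac\gamma3\begin{pmatrix}1&1\\1&\mathrm i\\1&0\end{pmatrix}.$$

For the resulting pair of columns, the imaginary part in (R3) is $(\gamma/3)^4$. The first three rows of $L_{lm}$ have a determinant of modulus $\frac12(\gamma/3)^6$.

Both quantities are polynomials in $(a,b)$. The determinant becomes homogeneous in each vector if we write the first column of $L_{lm}$ as $\frac12(\|b\|^2|Aa|^2-\|a\|^2|Ab|^2)$. Also, each $|(Aa)_i|^2$ has maximum at least $\gamma^2$ over unit vectors.

By Lemma 6 and a union bound, with probability at least $1-\delta/2$ all these quantities have modulus at least $N^{-C}$, for all rows and all pairs of columns of $D$. This gives (R3). Since $\|L_{lm}\|^2\le2$, the determinant bound gives (R2).

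### C.3. Condition (R1)

A column of a unitary matrix is determined, up to phase, by the other columns. We therefore resample groups of columns.

Put $n_0=\lceil d^\beta\rceil$, $n_1=\lceil n_0/4\rceil$ and $s_0=\lceil3/\beta\rceil$. Call $\Gamma\subset[d]$ *rich* if $|\Gamma|\ge n_1$ and some $n_1$ rows of the column submatrix $B_\Gamma$ have smallest singular value at least $\gamma/d^2$.

*Step 1: One group.* Fix $l\in\Gamma$ and condition on the columns of $D$ outside $\Gamma$. Then $D_\Gamma=D^0U$, where $D^0$ is a fixed isometry and $U$ is a $\sigma$-smooth unitary matrix of size $|\Gamma|$. Richness depends only on $B_\Gamma B_\Gamma^*$, so it does not depend on $U$.

Suppose that $\Gamma$ is rich, and fix rows that witness this. The homogeneous polynomials of degree $s_0$ in the corresponding $n_1$ intensity variables form a space of dimension at least

$$n_1^{s_0}/s_0!\ \ge\ d^3/(4^{s_0}s_0!).$$

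Vanishing on one ellipsoid imposes at most $(s_0+1)^2$ linear conditions, and there are fewer than $d^2$ ellipsoids. So some such polynomial $w$, with $\|w\|=1$, vanishes on every $\Sigma_{qq'}$ with $q,q'\notin\Gamma$. It can be chosen without reference to $U$.

Some coefficient of $w$ has modulus at least $d^{-s_0}$. Restrict $w$ to the at most $s_0$ variables of that monomial. Equivalence of norms in bounded dimension then gives $\sup_{[0,1]^{n_1}}|w|\ge N^{-C}$.

By richness, as $a$ ranges over the unit ball, the chosen coordinates of $|AD^0a|^2$ cover the cube $[0,\gamma^2/d^5]^{n_1}$. By homogeneity, the polynomial $\Psi(a)=w(|AD^0a|^2)$ therefore has $\Psi_{\max}\ge N^{-C}$. Lemma 6 now gives, for a larger $C$,

$$\mathbb P\big(\Gamma\text{ is rich and }|w(P_l)|<N^{-C}\big)\le\frac\delta{12d}. \tag{10}$$

*Step 2: Random groups are rich.* A $k\times m$ matrix whose $k$th singular value is at least $\gamma$ has a $k\times k$ submatrix with smallest singular value at least $\gamma/m$. To see this, take a submatrix whose determinant has maximal modulus. By Cramer's rule, every column is a combination of its columns with coefficients of modulus at most one.

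Hence the first $n_0$ rows of $B$ contain a square submatrix with smallest singular value at least $\gamma/d$. Any $\Gamma$ that contains $n_1$ of its columns is rich, by the same fact applied to rows.

Fix $l$. Independently of $D$, assign each other index uniformly and independently to one of three parts. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be these parts, each with $l$ added. For every $D$, Chebyshev's inequality shows that all three are rich with probability at least $1/2$.

*Step 3: Combining the groups.* Suppose that all three groups are rich and that the three polynomials from Step 1 satisfy $|w^{(j)}(P_l)|\ge N^{-C}$. Put

$$w_l=\prod_{j=1}^3\frac{w^{(j)}}{w^{(j)}(P_l)}.$$

This polynomial has degree $3s_0=s$, norm at most $N^C$, and value 1 at $P_l$. Any pair $\{q,q'\}$ that avoids $l$ is disjoint from some $\Gamma_j$, so $w_l$ vanishes on $\Sigma_{qq'}$. Thus (R1) holds for $l$.

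Whether (R1) holds for $l$ does not depend on the random partition. By Step 2 and (10),

$$\tfrac12\,\mathbb P\big(\text{(R1) fails for }l\big)\le\mathbb P\big(\text{(R1) fails for }l\text{ and all }\Gamma_j\text{ are rich}\big)\le\frac\delta{4d}.$$

A union bound over $l$ shows that (R1) fails with probability at most $\delta/2$. Together with Section C.2, this proves Theorem 3. ∎
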